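# The detectability threshold of the stochastic block model with an arbitrary prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural-prior stochastic block model, the communities of a sparse graph are the output of a neural network applied to node features. Its detectability threshold has been predicted for a single-layer network on independent Gaussian features. We consider arbitrary priors. Let $K$ be the second-moment matrix of the $N$ labels given the features, let $\chi=\operatorname{tr}K^2/N$, and let $\lambda$ be the signal-to-noise ratio of the graph. For every prior with bounded $\|K\|$, and at any constant average degree, we prove that a polynomial-time algorithm recovers the communities better than chance when $\lambda^2\chi>1$. The algorithm needs only samples from the prior. We prove matching lower bounds against low-degree polynomials for two families of neural priors: a Gaussian readout of arbitrary features with bounded kernel, and an arbitrary balanced network on isotropic features. For every value of $\chi$ there are priors for which the threshold is also information-theoretic.

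## 1 Introduction

The two-group stochastic block model (SBM) with independent labels has a sharp detectability threshold. The groups can be found better than chance, in polynomial time, if $\lambda^2>1$, and they cannot be found at all if $\lambda^2<1$. This Kesten–Stigum threshold was predicted by Decelle et al. (2011) and proved by Massoulié (2014) and Mossel et al. (2015, 2018).

Duranthon and Zdeborová (2023) asked what changes when a neural network computes the labels from node features. They studied the simplest case, the GLM–SBM. There the features are independent Gaussians in dimension $M=N/\alpha$, and each label is the sign of an unknown linear form. By linearizing a message-passing algorithm they predicted the threshold $\lambda^2(1+4\alpha/\pi^2)=1$. They left open the case of correlated features. They also left open multi-layer networks with learned weights, for which they note that no asymptotically exact message-passing algorithm is known.

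We show that the threshold can be found without such an algorithm. The quantity that moves it is the spin-glass susceptibility of the prior:

$$
\lambda_c^2\,\chi=1,\qquad \chi=\frac1N\sum_{\mu,\nu}\mathbb E[s_\mu s_\nu\mid F]^2 . \tag{1}
$$

Independent labels have $\chi=1$. The GLM–SBM has $\chi\to1+4\alpha/\pi^2$.

Our main result is that (1) is achievable in polynomial time for every prior with bounded covariance (Theorems 1 and 2). We assume no independence, symmetry or model for the features. If quadratic forms of the labels concentrate, the algorithm also reaches the accuracy that is Bayes-optimal in the dense Gaussian problem with the same covariance.

We then show that (1) is sharp for low-degree polynomials in two broad families of neural priors (Theorems 3 and 4). Both allow any depth and learned hidden layers. These lower bounds concern a class of algorithms, and they do not cover every polynomial-time algorithm. An information-theoretic converse holds for some priors and is false for others (Section 5.3).

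## 2 The stochastic block model with an arbitrary prior

### 2.1 Definition

**SBM:** Fix $c>0$ and $0<|\lambda|\le\sqrt c$, both known. Given labels $s\in\{\pm1\}^N$, the entries $A_{\mu\nu}$, $\mu<\nu$, of the adjacency matrix are independent, with

$$
\mathbb P(A_{\mu\nu}=1\mid s,F)=\frac{c+\sqrt c\,\lambda s_\mu s_\nu}{N}.
$$

We observe $A$ and the features $F$, and we let $N\to\infty$.

**Prior:** The prior is the conditional law of $s$ given $F$. We write $K=\mathbb E[ss^\top\mid F]$ and $\tau=N^{-1}\operatorname{tr}$. Thus $\tau K=1$ and $\chi=\tau K^2$. For matrices, $\|\cdot\|$ is the operator norm.

**Gaussian readout:** Here $s=\operatorname{sign}(z)$ with $z\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is any known covariance matrix with unit diagonal. This family includes:

- the perceptron with Gaussian weights on arbitrary features;
- any fixed, possibly trained, network followed by a Gaussian last layer;
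- infinitely wide random networks of any depth (Neal, 1996; Lee et al., 2018).

**Isotropic network:** Here the $F_\mu$ are independent and uniform on the unit sphere of $\mathbb R^M$, with $N/M\to\alpha\in(0,\infty)$. The labels are $s_\mu=f(UF_\mu)$, where $U$ is a hidden Haar orthogonal matrix. The function $f=f_M$ is any measurable $\pm1$-valued function with mean zero. We assume that the weight of its linear part converges:

$$
\kappa_M:=M\,\big|\mathbb E[f(x)x]\big|^2\to\kappa .
$$

A balanced network whose first layer is Gaussian and independent of its other layers has this form, with $f$ independent of $U$. Its depth, widths and activations are unrestricted.

### 2.2 Related work

The closest work is Aubin et al. (2019), on dense spiked matrices with generative priors. They derive a spectral method that multiplies the data by the covariance of the prior, and they suggest estimating that covariance from samples. They prove the spectral transition for a linear Gaussian prior and Gaussian noise. The idea of preconditioning by $K$ is theirs, and equation (3) below follows from their formula for Gaussian priors. Our contribution is a guarantee for arbitrary priors and bounded degree.

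At bounded degree, sharp thresholds with features are known for the contextual SBM (Deshpande et al., 2018; Lu and Sen, 2020) and its multi-layer version (Gong et al., 2026). Those algorithms count self-avoiding walks through the graph and the feature matrix. Their analysis enumerates pairs of walks and uses the independence of the noise in the features.

We also count walks. Like Hopkins and Steurer (2017), we evaluate the count by colour coding (Alon et al., 1995). We replace the enumeration of pairs of walks by one operator inequality, a discrete analogue of the Skorohod isometry (Nualart, 2006). This is what allows the side information to be an arbitrary deterministic matrix.

Our lower bounds follow the low-degree method (Hopkins and Steurer, 2017; Kunisky et al., 2019). Ding et al. (2025) show, for the standard SBM, how such bounds imply hardness of recovery under a low-degree conjecture. Sohn and Wein (2025) and Fu et al. (2026) obtain finer estimation bounds for independent labels.

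## 3 Estimation of communities

An estimator $\hat s\in\{\pm1\}^N$ has overlap $q_S=|\hat s\cdot s|/N$. It achieves *weak recovery* if $\liminf\mathbb E q_S>0$. Our algorithm returns a unit vector $\hat u$, whose accuracy we measure by

$$
Q(\hat u)=(\hat u\cdot s)^2/N .
$$

A bound $\mathbb EQ\ge\delta$ gives weak recovery. Indeed, draw independent signs $\hat s_\mu$ whose means are $2\delta\sqrt N\hat u_\mu$ clipped to $[-1,1]$. Clipping changes $x$ by at most $x^2/4$, so $\mathbb Eq_S\ge2\delta\,\mathbb E\sqrt Q-\delta^2\ge\delta^2$.

For lower bounds, let $\mathbb E_0$ refer to the null model. It has the same features and an independent Erdős–Rényi graph of edge probability $c/N$. Consider a scalar $T$ and an $N\times N$ matrix $\mathbf T$ whose entries are polynomials of degree at most $D$ in $A$. Their coefficients may be arbitrary functions of $F$. We call the model *hard at degree $D$* if, for all such $T$ and $\mathbf T$,

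$$
|\mathbb ET|^2\le C\,\mathbb E_0T^2,\qquad |\mathbb E\,s^\top\mathbf Ts|^2\le CN\,\mathbb E_0\|\mathbf T\|_F^2, \tag{2}
$$

with $C$ independent of $N$.

The first inequality is the usual low-degree obstruction to detection. The second concerns estimators of $ss^\top$ whose entries have bounded second moment under the null. It says that their normalized correlation with $ss^\top$ is $O(N^{-1/2})$. If $D=\infty$, the choice $\mathbf T=\hat s\hat s^\top$ shows that weak recovery is impossible for every estimator.

Finally, let $q_G$ be the largest solution in $[0,1]$ of

$$
q=\tau\big[\lambda^2qK^2(I+\lambda^2qK)^{-1}\big]. \tag{3}
$$

This is the fixed-point equation for the Bayes-optimal overlap in a spiked Wigner model with signal $\mathcal N(0,K)$. We have $q_G>0$ exactly when $\lambda^2\chi>1$. For $\gamma,x\ge0$ and $L>0$ we have $x^2/(1+\gamma x)\ge x\min(x,L)/(1+\gamma L)$. Hence, for every $L>0$,

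$$
q_G\ \ge\ \frac{\lambda^2\,\tau[K\min(K,L)]-1}{\lambda^2L}. \tag{4}
$$

## 4 The algorithm

### 4.1 Algorithm

The algorithm receives symmetric matrices $B$ that encode the prior. It computes the power iteration $(BX)^\ell g$, where $X$ is the centred adjacency matrix, keeping only the terms that use no pair of nodes twice. This deletion plays the role of the Onsager correction.

> **Input:** the graph, $\varepsilon\in(0,1)$, and a list of at most $\lceil\log N\rceil$ symmetric matrices $B$ with $\|B\|\le1$.
>
> Set $\eta=1/\log N$ and $\ell=\lceil2\lambda^2\varepsilon^{-1}\log N\rceil$.
>
> 1. Put each pair $e$ of distinct nodes in a validation set $V$, independently with probability $\eta$. Let $X$ be the symmetric matrix with zero diagonal and entries
> $$X_e=\frac{\mathbf 1\{e\notin V\}\,(A_e-c/N)}{(1-\eta)\sqrt c}.$$
> 2. Draw $\lceil\log N\rceil$ independent uniform unit vectors $g$.
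> 3. For each $B$ and $g$, colour the pairs independently and uniformly with the colours $1,\dots,\ell$. Let $X^{(j)}$ be the part of $X$ with colour $j$. For $S\subseteq\{1,\dots,\ell\}$ compute
> $$v_\emptyset=g,\qquad v_S=\sum_{j\in S}BX^{(j)}v_{S\setminus\{j\}}.$$
> Average $v_{\{1,\dots,\ell\}}$ over $\lceil N(\ell+1)(2e)^\ell\rceil$ independent colourings. Normalize the average to get a unit candidate, chosen arbitrarily if the average is zero.
> 4. **Output** the candidate $\hat u$ that maximizes
> $$\mathcal S(u)=\frac{2}{\lambda\eta\sqrt c}\sum_{\{\mu,\nu\}\in V}(A_{\mu\nu}-c/N)\,u_\mu u_\nu .$$

The number of arithmetic operations is $N^{O(1+\lambda^2/\varepsilon)}$.

### 4.2 Performance

The first theorem involves no prior. For labels $s$ and a symmetric matrix $B$, define

$$
b_1=\frac{s^\top Bs}{N},\qquad b_2=\tau B^2,\qquad b_3=\frac{|Bs|^2}{N},\qquad b_4=\frac1N\sum_\mu s_\mu(B^2)_{\mu\mu}.
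$$

**Theorem 1.** *Fix $c,\lambda,\varepsilon$. For every deterministic $s\in\{\pm1\}^N$, every deterministic list, and every $B$ in the list with $b_3>0$,*

$$
\mathbb E\,Q(\hat u)\ \ge\ \frac{\lambda^2b_1^2-b_2-|b_4|-\varepsilon}{\lambda^2b_3}-o(1).
$$

*The $o(1)$ is uniform in $s$ and in the list.*

At each step the signal is multiplied by $\lambda b_1$ and the noise variance by about $b_2$. The term $b_4$ accounts for the dependence of the edge variances on the labels. For balanced labels and $B=I$, the theorem recovers the classical threshold $\lambda^2>1$.

Now fix the features. Call a prior *self-averaging* if $\operatorname{Var}(s^\top Bs)=o(N^2)$ uniformly over $\|B\|\le1$.

**Theorem 2.** *Consider any sequence of priors with $\|K\|=o(N)$, and fix $\varepsilon\in(0,1)$. There is a polynomial-time algorithm, given the graph and either $K$ or $N^3$ independent samples from the prior, such that*

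$$
\mathbb EQ\ge q_G^3-\varepsilon-o(1).
$$

*If the prior is self-averaging, it achieves $\mathbb EQ\ge q_G-\varepsilon-o(1)$. In particular, if $\|K\|$ is bounded and $\liminf\lambda^2\chi>1$, then weak recovery is possible in polynomial time.*

The assumption $\|K\|=o(N)$ excludes only a trivial case. The top eigenvector of $K$ achieves $\mathbb EQ=\|K\|/N$ without the graph.

If $\|K\|$ is unbounded, (4) applies with the truncated susceptibility. Some truncation is necessary. Revealing $N^{2/3}$ independent labels makes $\chi$ diverge, yet it does not move the threshold (Kanade et al., 2016).

The proofs are in Appendices A and B.

## 5 Phase transitions for neural priors

### 5.1 Gaussian readout, arbitrary features

For this family $K_{\mu\nu}=\frac2\pi\arcsin\Sigma_{\mu\nu}$.

**Theorem 3.** *Consider a Gaussian readout with $\|\Sigma\|\le L$ for a fixed $L$, so that*

$$
\chi=\frac{4}{\pi^2N}\sum_{\mu,\nu}\arcsin^2\Sigma_{\mu\nu}.
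$$

*(a) If $\liminf\lambda^2\chi>1$, weak recovery is possible in polynomial time. For any fixed $\varepsilon>0$ one can achieve $\mathbb EQ\ge q_G-\varepsilon-o(1)$.*

*(b) If $\limsup\lambda^2\chi<1$, the model is hard at degree $\delta N$ for some $\delta>0$.*

The threshold can therefore be computed from the kernel matrix of any given data set. The proof is in Appendices C and D.

### 5.2 Arbitrary architecture, isotropic features

**Theorem 4.** *For an isotropic network, $\mathbb E\chi\to1+\alpha\kappa^2$, and the following hold.*

*(a) If $\lambda^2(1+\alpha\kappa^2)>1$, weak recovery is possible in polynomial time. The algorithm uses $f$ only through $\kappa$.*

*(b) If $\lambda^2(1+\alpha\kappa^2)<1$, the model is hard at degree $\sqrt M/10$, even when $f$ is known.*

However deep the network is, only its linear part moves this threshold. The perceptron has $\kappa=2/\pi$, which gives the prediction of Duranthon and Zdeborová. Part (a) holds conditionally on $U$, so it covers both their Gaussian and their binary weights. The proof is in Appendices C and E.

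### 5.3 Information-theoretic threshold and hard phase

**Proposition 5.** *The model is hard at degree $\infty$, so that weak recovery is impossible, in each of the following cases.*

*(i) A Gaussian readout with $\limsup\lambda^2\|\Sigma\|<1$.*

*(ii) A Gaussian perceptron on one-hot features, with $\limsup\lambda^2\chi<1$.*

*(iii) The GLM–SBM with Gaussian weights, with $\lambda^2(1+4\alpha/\pi^2)<1$.*

In case (ii), if $n_l$ nodes have feature $l$, then $\chi=\sum_ln_l^2/N$. Every limit $\chi\ge1$ occurs with bounded $n_l$. The condition $\lambda^2\chi>1$ in Theorem 2 is thus the best possible one in terms of $\chi$, even with unlimited computation. The proof is in Appendix F.

An information-theoretic converse cannot hold for all networks. Take $f(x)=\operatorname{sign}(x_1x_2)$. It has $\kappa=0$, so by Theorem 4 it is low-degree hard for every $\alpha$ and every $|\lambda|<1$.

On the other hand, for $N\ge M$ this network produces at most $(eN/M)^{2M}$ labelings $\sigma$ of the given features, by Sauer's lemma. For each of them, Bernstein's inequality shows that

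$$
\frac1{\lambda\sqrt c\,N}\sum_{\mu\ne\nu}(A_{\mu\nu}-c/N)\sigma_\mu\sigma_\nu
$$

is within $\varepsilon$ of $(\sigma\cdot s)^2/N^2$, except with probability $2e^{-c'N}$, where $c'=c'(c,\lambda,\varepsilon)>0$. If $2\alpha^{-1}\log(e\alpha)<c'$, a union bound shows that exhaustive maximization gives $q_S^2\ge1-2\varepsilon$ with high probability.

## 6 Conclusions

Any prior with bounded covariance lowers the detectability threshold of the sparse SBM at least to $\lambda^2=1/\chi$, and one polynomial-time algorithm reaches this value. For the two families of neural priors above, low-degree polynomials go no further.

Three questions remain. We do not know whether (1) is the information-theoretic threshold for every Gaussian readout with bounded $\|\Sigma\|$. Our accuracy $q_G$ is a lower bound, which nonlinear message passing can improve. Finally, our running time has a large exponent near the threshold, and a fast spectral version would be valuable.

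## Appendix A. Analysis of the algorithm

We prove Theorem 1. Fix $s$ and $B$, and write $\bar s=s/\sqrt N$ and $\theta=\lambda/\sqrt c$. Constants $C$ depend only on $c,\lambda,\varepsilon$, and $N$ is large. We may assume that

$$
\Delta:=\lambda^2b_1^2-b_2-|b_4|-\varepsilon>0 .
$$

The $X_e$ are independent. For $e=\{\mu,\nu\}$,

$$
\mathbb EX_e=m_e:=\frac{\lambda s_\mu s_\nu}{N},\qquad \mathbb EX_e^2\le\sigma_e:=\frac{1+\theta s_\mu s_\nu+\varepsilon/4}{N}\le\frac3N .
$$

In particular $m_e^2\le\sigma_e$. We define $\sigma_{\mu\mu}$ by the same formula.

### A.1 Multilinear polynomials

Consider multilinear polynomials in formal variables $x_e$, and set $\bar x_e=x_e-m_e$. Declare the monomials $\bar x^H=\prod_{e\in H}\bar x_e$ orthogonal, with $\|\bar x^H\|^2=\prod_{e\in H}\sigma_e$. For vectors of polynomials, sum the squared norms of the coordinates. Then

$$
\mathbb E\,p(X)=\langle p,1\rangle,\qquad \mathbb E\,p(X)^2\le\|p\|^2 .
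$$

Write $p=p_0+\bar x_e\,\partial_ep$, where $p_0$ and $\partial_ep$ do not involve $x_e$. Define $a_ep=\bar x_ep_0$. The following facts are immediate on monomials.

- The adjoint of $a_e$ is $\sigma_e\partial_e$, and $\|a_ep\|^2\le\sigma_e\|p\|^2$.
- For $e\ne e'$, the operators $\partial_e$ and $a_{e'}$ commute. Hence
$$
\langle a_ep,a_{e'}p'\rangle=\sigma_e\sigma_{e'}\langle\partial_{e'}p,\partial_ep'\rangle . \tag{5}
$$
- If $p$ has degree at most $t$, then
$$
\sum_e\sigma_e\|\partial_ep\|^2\le t\|p\|^2 . \tag{6}
$$

Let $T_e$ multiply by $x_e$ and delete the terms containing $x_e^2$. Then

$$
T_ep=x_e(p_0-m_e\partial_ep)=m_ep+a_ep-m_e(2\bar x_e+m_e)\partial_ep .
$$

For a vector $u$ of polynomials, put $(\mathsf Tu)_\mu=\sum_{\nu\ne\mu}T_{\mu\nu}u_\nu$. It follows that

$$
\mathsf Tu=\lambda\bar s\,(\bar s\cdot u)+\mathsf Wu+\mathsf Eu,
$$

where

$$
(\mathsf Wu)_\mu=\sum_{\nu\ne\mu}a_{\mu\nu}u_\nu,\qquad (\mathsf Eu)_\mu=-\frac\lambda Nu_\mu-\sum_{\nu\ne\mu}m_{\mu\nu}(2\bar x_{\mu\nu}+m_{\mu\nu})\,\partial_{\mu\nu}u_\nu .
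$$

### A.2 The noise of one step

**Lemma 6.** *Let $u$ have degree at most $t$. Let $P$ be a real matrix with $N$ columns, and let $G=P^\top P$. Then*

$$
\|P\mathsf Wu\|^2\le\Big(\max_\nu\sum_\mu\sigma_{\mu\nu}G_{\mu\mu}+\frac{6t+3}{N}\|G\|\Big)\|u\|^2,\qquad \|\mathsf Eu\|\le C\sqrt{\frac{t+1}{N}}\,\|u\| .
$$

*Proof.* Let $P_\mu$ be the columns of $P$. For $e=\{\mu,\nu\}$ put $h_e=P_\mu u_\nu+P_\nu u_\mu$, so that $P\mathsf Wu=\sum_ea_eh_e$. By (5),

$$
\|P\mathsf Wu\|^2\le\sum_e\sigma_e\|h_e\|^2+\sum_{e,e'}\sigma_e\sigma_{e'}\langle\partial_{e'}h_e,\partial_eh_{e'}\rangle . \tag{7}
$$

We have included the terms $e=e'$ in the second sum, as they are nonnegative.

The first sum in (7) equals

$$
\sum_{\mu\ne\nu}\sigma_{\mu\nu}G_{\mu\mu}\|u_\nu\|^2+\sum_{\mu\ne\nu}\sigma_{\mu\nu}G_{\mu\nu}\langle u_\mu,u_\nu\rangle .
$$

Adding the terms $\mu=\nu$ only increases it. With $D_s=\operatorname{diag}(s)$, the matrix $(\sigma_{\mu\nu}G_{\mu\nu})$ equals $N^{-1}[(1+\varepsilon/4)G+\theta D_sGD_s]$. Its norm is at most $3\|G\|/N$. The first sum is therefore at most $(\max_\nu\sum_\mu\sigma_{\mu\nu}G_{\mu\mu}+3\|G\|/N)\|u\|^2$.

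For the second sum in (7), define vectors $Z^{\nu\nu'}$ by $Z^{\nu\nu'}_\mu=\sigma_{\mu\nu}\partial_{\mu\nu}u_{\nu'}$ for $\mu\ne\nu$, and $Z^{\nu\nu'}_\nu=0$. The sum equals

$$
\sum_{\nu,\nu'}\langle Z^{\nu\nu'},GZ^{\nu'\nu}\rangle\le\|G\|\sum_{\nu,\nu'}\|Z^{\nu\nu'}\|^2\le\|G\|\cdot\frac3N\cdot2t\|u\|^2,
$$

by Cauchy–Schwarz and (6). This proves the first bound.

For the second bound, note that $\|(2\bar x_e+m_e)\partial_ep\|^2\le5\sigma_e\|\partial_ep\|^2$. Apply Cauchy–Schwarz to the sum over $\nu$ in $\mathsf Eu$, and then (6). This part of $\mathsf Eu$ has squared norm at most

$$
\frac{5\lambda^2}{N}\sum_{\mu\ne\nu}\sigma_{\mu\nu}\|\partial_{\mu\nu}u_\nu\|^2\le\frac{5\lambda^2t}{N}\|u\|^2 .
$$

The remaining part has norm $|\lambda|\,\|u\|/N$. ∎

### A.3 The iteration

Among the starting vectors, the largest value of $\sqrt N|\bar s\cdot g|$ tends to infinity in probability, uniformly in $s$. The starting vectors are independent of the graph. We may therefore condition on them and fix one with $\sqrt N|\bar s\cdot g|\to\infty$.

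Let $u_0=g$ and $u_{t+1}=B\mathsf Tu_t$. Thus $u_t$ is the multilinear part of $(Bx)^tg$. Put $y_t=\bar s\cdot u_t$, $\rho=\lambda b_1$ and $\xi_t=B(\mathsf W+\mathsf E)u_t$. Then $\varepsilon\le\rho^2\le\lambda^2$, and

$$
u_{t+1}=\lambda y_tB\bar s+\xi_t,\qquad y_{t+1}=\rho y_t+\bar s\cdot\xi_t .
$$

Write $\zeta_t=\sqrt{(t+1)/N}$. Apply Lemma 6 with $P=B$, and with $P=(Bv)^\top$ for a deterministic vector $|v|\le1$. For $t\le\ell$ this gives

$$
\|\xi_t\|^2\le(b_2+|b_4|+\varepsilon/4+C\zeta_t)\|u_t\|^2,\qquad \|v\cdot\xi_t\|\le C\zeta_t\|u_t\| .
$$

Expand $\|u_{t+1}\|^2$. Bound the cross term using $v=B\bar s$ and $\|y_t\|\le\|u_t\|$. We obtain

$$
\|u_{t+1}\|^2\le\lambda^2b_3\|y_t\|^2+\beta\rho^2\|u_t\|^2,\qquad \beta:=\frac{b_2+|b_4|+\varepsilon/2}{\rho^2}.
$$

Here $\rho^2(1-\beta)=\Delta+\varepsilon/2$. So $\beta\le1-\varepsilon/(2\lambda^2)$ and $\beta^\ell\le1/N$.

Normalize by $Y_t=y_t/(\rho^ty_0)$ and $U_t=u_t/(\rho^ty_0)$. Then $Y_0=1$, $\|U_0\|=1/|y_0|$, and

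$$
\|Y_{t+1}-Y_t\|\le C\zeta_t\|U_t\|,\qquad \|U_{t+1}\|^2\le\frac{\lambda^2b_3}{\rho^2}\|Y_t\|^2+\beta\|U_t\|^2 . \tag{8}
$$

Suppose that $\|Y_j\|\le2$ for all $j\le t$, where $t<\ell$. The second inequality in (8) gives $\|U_j\|\le\beta^{j/2}/|y_0|+C$ for these $j$. Summing the first inequality gives

$$
\|Y_{t+1}-1\|\le\frac{C}{\sqrt N|y_0|}+\frac{C\ell^{3/2}}{\sqrt N}=o(1).
$$

By induction this holds for all $t<\ell$. Using (8) again,

$$
\langle Y_\ell,1\rangle=1+o(1),\qquad \|U_\ell\|^2\le\frac1{Ny_0^2}+(1+o(1))\frac{\lambda^2b_3}{\Delta+\varepsilon/2}.
$$

The last fraction is at least $1$, because $b_3\ge b_1^2$. Hence

$$
\frac{\langle y_\ell,1\rangle^2}{\|u_\ell\|^2}\ge\frac{\Delta}{\lambda^2b_3}-o(1). \tag{9}
$$

### A.4 Colour coding

Write $u_\ell=\sum_{|H|=\ell}c_Hx^H=\sum_H\hat c_H\bar x^H$, with vector coefficients. A set of $\ell$ pairs is *colourful* if its colours are distinct. This has probability $p_\ell=\ell!/\ell^\ell\ge e^{-\ell}$. For one colouring,

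$$
\tilde u:=p_\ell^{-1}v_{\{1,\dots,\ell\}}=p_\ell^{-1}\sum_{H\text{ colourful}}c_HX^H .
$$

Therefore $\mathbb E[\tilde u\mid X]=u_\ell(X)$, and

$$
\mathbb E|\tilde u|^2=\sum_{H,H'}(c_H\cdot c_{H'})\,\pi(|H\cap H'|)\,\mathbb E[X^HX^{H'}].
$$

Here $\pi(j)\in[0,e^\ell]$ is $p_\ell^{-2}$ times the probability that two $\ell$-sets sharing $j$ pairs are both colourful. By Fourier inversion, $\pi(j)=\sum_\omega\hat\pi_\omega\omega^j$. The sum runs over the $(\ell+1)$-th roots of unity, and $|\hat\pi_\omega|\le e^\ell$. For each $\omega$,

$$
\sum_{H,H'}(c_H\cdot c_{H'})\,\omega^{|H\cap H'|}\,\mathbb E[X^HX^{H'}]=\sum_H|\hat c_H|^2\prod_{e\in H}\big(\omega\,\mathbb EX_e^2-m_e^2\big).
$$

To see this, take on the span of $1$ and $x_e$ the symmetric bilinear form with $(1,1)=1$, $(1,x_e)=m_e$ and $(x_e,x_e)=\omega\mathbb EX_e^2$. The two sides evaluate the tensor product of these forms at $(u_\ell,u_\ell)$, in the bases $x^H$ and $\bar x^H$ respectively.

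Each factor on the right has modulus at most $2\sigma_e$. Thus $\mathbb E|\tilde u|^2\le(\ell+1)(2e)^\ell\|u_\ell\|^2$. The average $\bar u$ of $\tilde u$ over the colourings then satisfies

$$
\mathbb E[\bar s\cdot\bar u]=\langle y_\ell,1\rangle,\qquad \mathbb E|\bar u|^2\le(1+1/N)\|u_\ell\|^2 .
$$

By Cauchy–Schwarz, the corresponding candidate has $\mathbb EQ\ge(\mathbb E\,\bar s\cdot\bar u)^2/\mathbb E|\bar u|^2$. By (9), this is at least $\Delta/(\lambda^2b_3)-o(1)$.

### A.5 Selection of the candidate

Condition on $V$, on the edges outside $V$, and on the random choices in steps 2 and 3. The candidates are then fixed, and the edges in $V$ are still independent.

Let $\mathbf V$ be the indicator matrix of $V$. For a unit vector $u$, put $v_\mu=s_\mu u_\mu$. The score $\mathcal S(u)$ has conditional mean $v^\top\mathbf Vv/(\eta N)$ and conditional variance at most $C/(\eta^2N)$.

With probability $1-o(1)$ we have $\|\mathbf V-\mathbb E\mathbf V\|\le C\sqrt N$, by the standard bound for independent bounded entries. On this event the mean is $Q(u)+O(1/(\eta\sqrt N))$.

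There are $O(\log^2N)$ candidates. By Chebyshev's inequality, with probability $1-o(1)$ all their scores are within $o(1)$ of their values of $Q$. The output is thus within $o(1)$ of the best candidate, which proves Theorem 1. ∎

## Appendix B. From fixed labels to priors

We prove Theorem 2. Write $q=q_G$. We may assume $q\ge\varepsilon$. Put $\gamma=\lambda^2q$ and

$$
B=\gamma K(I+\gamma K)^{-1},\qquad 0\preceq B\preceq I .
$$

Equation (3) says that $\mathbb Eb_1=\tau(KB)=q$. Moreover

$$
b_2+\gamma\,\mathbb Eb_3=\tau[B^2(I+\gamma K)]=\gamma\,\tau(KB)=\lambda^2q^2 .
$$

Consequently

$$
\lambda^2(\mathbb Eb_1)^2-b_2=\lambda^2q\,\mathbb Eb_3,\qquad \mathbb Eb_3\ge\mathbb Eb_1^2\ge q^2 . \tag{10}
$$

The diagonal entries of $B^2$ lie in $[0,1]$, so $\mathbb Eb_4^2\le\|K\|/N\to0$.

Apply Theorem 1 conditionally on $s$, with $\varepsilon'=\min(\lambda^2,1)\,\varepsilon^3$ in place of $\varepsilon$. Since $b_3\le1$ and $Q\ge0$,

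$$
\mathbb EQ\ge\lambda^{-2}\,\mathbb E\big[\lambda^2b_1^2-b_2-|b_4|-\varepsilon'\big]-o(1)\ge q^3-\varepsilon-o(1).
$$

If the prior is self-averaging, $b_1$ and $b_3$ concentrate around their means. Theorem 1 and (10) then give $\mathbb EQ\ge q-\varepsilon^3/q^2-o(1)\ge q-\varepsilon-o(1)$.

Suppose that only samples are given. Their empirical second moment $\hat K$ satisfies $\mathbb E\|\hat K-K\|_F^2\le1/N$. Let $J=\lceil\log N\rceil$, and use the list

$$
\gamma_j\hat K(I+\gamma_j\hat K)^{-1},\qquad \gamma_j=\lambda^2j/J,\quad 1\le j\le J .
$$

In operator norm, $B$ is $\gamma$-Lipschitz in $K$, and its derivative in $\gamma$ is at most $1/(4\gamma)$. Hence, with high probability, one matrix in the list is within $o(1)$ of $B$. Its values $b_1,\dots,b_4$ differ from those of $B$ by $o(1)$, so the same bounds hold.

The last assertion of the theorem follows from (4) and the rounding of Section 3. ∎

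## Appendix C. Low-degree bound

Let $s,s'$ be independent samples from the prior given $F$. Put $t_\mu=s_\mu s'_\mu$ and $R=N^{-1/2}\sum_\mu t_\mu$. Expectations include the average over $F$.

**Lemma 7.** *Let $v$ be a constant with $\lambda^2v<1$. If $\mathbb ER^{2d}\le2(2v)^dd!$ for all $d\le D+1$, then the model is hard at degree $D$.*

*Proof.* Let $\varphi_e=(A_e-c/N)/\sqrt{(c/N)(1-c/N)}$. The products $\varphi^H$ are orthonormal under the null. Under the SBM,

$$
\mathbb E[\varphi_{\mu\nu}\mid s,F]=\lambda_Ns_\mu s_\nu/\sqrt N,\qquad \lambda_N=\lambda/\sqrt{1-c/N}.
$$

For a multigraph $H$ write $s^H=\prod_{\{\mu,\nu\}\in H}s_\mu s_\nu$. Then $\mathbb Et^H=\mathbb E\big[\mathbb E[s^H\mid F]^2\big]\ge0$.

Expand $T$ in the basis $\varphi^H$ and apply Cauchy–Schwarz. Then add the nonnegative terms with loops and repeated pairs. This gives

$$
\frac{|\mathbb ET|^2}{\mathbb E_0T^2}\le\sum_{|H|\le D}\Big(\frac{\lambda_N^2}{N}\Big)^{|H|}\mathbb Et^H\le\sum_{d\le D}\frac{\lambda_N^{2d}\,\mathbb ER^{2d}}{2^dd!}\le2\sum_{d\ge0}(\lambda_N^2v)^d .
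$$

For a matrix $\mathbf T$, the same computation has the extra factor $\sum_{\mu,\nu}t_\mu t_\nu=NR^2$. The resulting bound is $4vN\sum_d(d+1)(\lambda_N^2v)^d$. Both series are bounded for large $N$. ∎

We obtain the moments from exponential bounds. If $\mathbb Ee^{hY}\le e^{vh^2/2}$ for $|h|\le h_1$, then

$$
\mathbb EY^{2d}\le2(2dv/e)^d\le2(2v)^dd!\qquad\text{for }2d\le vh_1^2 . \tag{11}
$$

This follows from $Y^{2d}\le(2d/eh)^{2d}(e^{hY}+e^{-hY})$ with $h=\sqrt{2d/v}$.

## Appendix D. Gaussian readout

We prove Theorem 3. Put $\phi(x)=\tanh(x/a)$, where $a>0$ will be small.

### D.1 Recovery

The power series of $\frac2\pi\arcsin$ writes $K$ as a convex combination of Hadamard powers of $\Sigma$. Each has norm at most $L$, by Schur's inequality. Hence $\chi\le\|K\|\le L$.

Let $\|B\|\le1$. Replacing $s$ by $\phi(z)$ changes $s^\top Bs/N$ by at most $2|s-\phi(z)|/\sqrt N$. The $L^2$ norm of this quantity does not depend on $N$ and tends to $0$ with $a$. By the Gaussian Poincaré inequality, $\phi(z)^\top B\phi(z)/N$ has variance at most $4L/(a^2N)$. The prior is therefore self-averaging, and (a) follows from Theorem 2.

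### D.2 Hardness

We show that for every $\varepsilon>0$ there is $h_0=h_0(\varepsilon,L)>0$ such that

$$
\log\mathbb Ee^{h\,s\cdot s'}\le\tfrac12h^2N(\chi+\varepsilon)\qquad\text{for }|h|\le h_0 . \tag{12}
$$

Part (b) then follows from Lemma 7 and (11), with $h_1=h_0\sqrt N$.

Write $s\cdot s'=\Phi+\Psi$, where

$$
\Phi=\sum_\mu\phi(z_\mu)\phi(z'_\mu),\qquad \Psi=\sum_\mu\psi(z_\mu,z'_\mu).
$$

Both sums are centred. Also $|\psi|\le1$, and $\delta_a:=\mathbb E\psi^2\to0$ as $a\to0$.

**The rough part.** We use Theorem 1 of Chen, Dafnis and Paouris (2015). Let $(Z_1,\dots,Z_N)$ be a centred Gaussian vector with standard Gaussian blocks $Z_\mu$ and covariance at most $LI$. Then, for nonnegative functions $k_\mu$,

$$
\mathbb E\prod_\mu k_\mu(Z_\mu)\le\prod_\mu\big(\mathbb E\,k_\mu(Z_\mu)^L\big)^{1/L}. \tag{13}
$$

Take $Z_\mu=(z_\mu,z'_\mu)$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives

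$$
\log\mathbb Ee^{h\Psi}\le NL\delta_ah^2\qquad\text{for }|h|\le1/L . \tag{14}
$$

In particular $\operatorname{Var}\Psi\le2NL\delta_a$. Since $\operatorname{Var}(s\cdot s')=N\chi$, we get $\operatorname{Var}\Phi\le N(\sqrt\chi+\sqrt{2L\delta_a})^2$.

**The smooth part.** View $\Phi$ as a function of a standard Gaussian vector $g\in\mathbb R^{2N}$. Then $|\nabla\Phi|\le C\sqrt N$ and $\|\nabla^2\Phi\|\le C$, where constants now depend on $a$ and $L$. With an independent copy $g'$, define

$$
\Gamma(g)=\int_0^1\mathbb E_{g'}\Big[\nabla\Phi(g)\cdot\nabla\Phi\big(tg+\sqrt{1-t^2}\,g'\big)\Big]\,dt .
$$

Then $|\Gamma|\le CN$, and $\Gamma$ is $C\sqrt N$-Lipschitz. Let $\Lambda(h)=\log\mathbb Ee^{h\Phi}$, and let $\mathbb E_h$ denote the law tilted by $e^{h\Phi}$. The Gaussian covariance identity (see Bobkov et al., 2001) gives

$$
\mathbb E\Gamma=\operatorname{Var}\Phi,\qquad \Lambda'(h)=h\,\mathbb E_h\Gamma .
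$$

The tilted law has relative entropy $h\Lambda'-\Lambda\le CNh^2$. By the Gaussian transport inequality, $\mathbb E_h\Gamma\le\mathbb E\Gamma+CN|h|$. Integrating,

$$
\Lambda(h)\le\tfrac12h^2\operatorname{Var}\Phi+CN|h|^3 . \tag{15}
$$

**Conclusion.** Combine (14) and (15) by Hölder's inequality, with exponents $1+b$ for $\Phi$ and $(1+b)/b$ for $\Psi$. For small $|h|$,

$$
\frac{2}{Nh^2}\log\mathbb Ee^{h\,s\cdot s'}\le(1+b)\big(\sqrt\chi+\sqrt{2L\delta_a}\big)^2+\frac{2L\delta_a(1+b)}{b}+C|h| .
$$

Choose $b$ small, then $a$, then $h_0$. This proves (12). ∎

## Appendix E. Isotropic networks

We prove Theorem 4. Write $\chi_\infty=1+\alpha\kappa^2$.

### E.1 Recovery

Let $F$ be the matrix with rows $F_\mu$, and put $B_0=I+\kappa(FF^\top-I)$. The standard bound on $\|F\|$ gives $\|B_0\|\le L$ with high probability, for a constant $L$. We condition on $U$.

The diagonal entries $(B_0^2)_{\mu\mu}=1+\kappa^2\sum_{\nu\ne\mu}(F_\mu\cdot F_\nu)^2$ converge to $\chi_\infty$ in $L^2$. The labels are independent and centred. Hence, for $B=B_0/L$, we have $b_2\to\chi_\infty/L^2$ and $b_4\to0$ in probability.

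The vectors $s_\mu F_\mu$ are independent. Their mean has squared norm $\kappa_M/M$, and their second moment is $I/M$. It follows that

$$
\frac1N\sum_{\mu\ne\nu}s_\mu s_\nu\,F_\mu\cdot F_\nu
$$

has mean $(N-1)\kappa_M/M$ and variance $O(1/M)$. So $b_1\to\chi_\infty/L$ in probability.

Thus $\lambda^2b_1^2-b_2-|b_4|$ converges to $\chi_\infty(\lambda^2\chi_\infty-1)/L^2>0$. Theorem 1, applied conditionally on $(F,s)$ with small $\varepsilon$, proves (a).

### E.2 Hardness

Given the two hidden rotations, the $t_\mu$ are independent signs. Their common mean is

$$
r=\mathbb E_x[f(Ox)f(x)],
$$

where $O$ is Haar distributed. Expand $f=\sum_{k\ge1}f_k$ in spherical harmonics, and write $r=\sum_kr_k$ with $r_k=\mathbb E_x[f_k(Ox)f_k(x)]$.

Let $d_k$ be the dimension of the harmonics of degree $k$. It is nondecreasing in $k$. It is at least $\binom Mk$, because multilinear monomials are harmonic. By Schur orthogonality, the $r_k$ are orthogonal and $\mathbb Er_k^2=\|f_k\|_2^4/d_k$. In particular,

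$$
\mathbb E\chi=\mathbb ER^2=1+(N-1)\sum_k\|f_k\|_2^4/d_k\to\chi_\infty .
$$

**Lemma 8.** *For even $p$ with $2\le p\le\sqrt M/4$, we have $\|r-r_1\|_p\le Cp/M$, where $C$ is absolute.*

*Proof.* We compare $O$ with a Gaussian matrix through the polar decomposition, as in Marcus and Pisier (1981); see also Ellis et al. (2024).

Harmonics of degree $k$ correspond to traceless symmetric tensors. So $r_k=\langle\mathbf t,O^{\otimes k}\mathbf t\rangle$ for such a tensor with $|\mathbf t|\le1$.

Let $G$ have independent $\mathcal N(0,1/M)$ entries. Write $G=OH$, where $H=(G^\top G)^{1/2}$ is independent of $O$. The operator $\mathbb EH^{\otimes k}$ preserves symmetric tensors and commutes with the orthogonal group. The traceless tensors form an irreducible component of multiplicity one in the symmetric tensors. The operator therefore acts on them as a scalar $\gamma_k$.

For $v=(e_1+ie_2)/\sqrt2$, the tensor $v^{\otimes k}$ is traceless. By Jensen's inequality,

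$$
\gamma_k=\mathbb E(v^*Hv)^k\ge(\mathbb E\operatorname{tr}H/M)^k\ge3^{-k/2}.
$$

The last step is Hölder's inequality, with $\mathbb E\operatorname{tr}H^2=M$ and $\mathbb E\operatorname{tr}H^4\le3M$.

The polynomial $\Pi=\langle\mathbf t,G^{\otimes k}\mathbf t\rangle$ satisfies $\mathbb E[\Pi\mid O]=\gamma_kr_k$. In Wick's formula for $\mathbb E\Pi^2$, any pairing within one copy of $\Pi$ takes a trace of $\mathbf t$ and vanishes. Hence $\mathbb E\Pi^2\le k!/M^k$. Gaussian hypercontractivity gives

$$
\|r_k\|_p\le3^{k/2}\|\Pi\|_p\le(3pk/M)^{k/2}.
$$

For $k\le p$ we have $3pk/M\le3/16$. Therefore $\sum_{k=2}^p\|r_k\|_p\le Cp/M$.

The tail $r_{>p}=\sum_{k>p}r_k$ is bounded by $1$ in absolute value. So

$$
\mathbb Er_{>p}^p\le\mathbb Er_{>p}^2\le1/d_p\le(p/M)^p,
$$

which completes the proof. ∎

The term $r_1$ has the law of $\kappa_MO_{11}$. Its moments are at most those of $\mathcal N(0,\kappa_M^2/M)$. Put $R_1=R-\sqrt N(r-r_1)$. Hoeffding's lemma, applied conditionally on the rotations, gives

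$$
\mathbb Ee^{hR_1}\le e^{v_Nh^2/2}\quad\text{for all }h,\qquad v_N=1+\kappa_M^2N/M .
$$

By (11) and Lemma 8, for even $p\le\sqrt M/4$,

$$
\|R\|_p\le2^{1/p}\sqrt{pv_N/e}+Cp\sqrt N/M=(1+o(1))\,2^{1/p}\sqrt{p\chi_\infty/e},
$$

uniformly in $p$. The hypothesis of Lemma 7 thus holds with $D=\sqrt M/10$, for any fixed $v>\chi_\infty$ and large $N$. This proves (b). ∎

## Appendix F. Information-theoretic bounds

We prove Proposition 5. By (11) and Lemma 7, it suffices to show that $\mathbb Ee^{hR}\le e^{vh^2/2}$ for all $h$, with $\lambda^2v<1$.

(i) Inequality (13) with $L=\|\Sigma\|$ gives

$$
\mathbb Ee^{h\,s\cdot s'}\le\cosh(Lh)^{N/L}\le e^{NLh^2/2}.
$$

(ii) Here $s\cdot s'=\sum_ln_l\epsilon_l$ with independent uniform signs $\epsilon_l$. Hoeffding's lemma gives the bound with variance proxy $\chi$.

(iii) Given the two weight vectors, the $t_\mu$ are independent with mean $r=2\vartheta/\pi$. The angle $\vartheta\in(-\pi/2,\pi/2)$ has density proportional to $\cos^{M-2}\vartheta$. This density is even and $(M-2)$-strongly log-concave. Hence $\vartheta$ is sub-Gaussian with variance proxy $1/(M-2)$. With Hoeffding's lemma, $R$ has variance proxy

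$$
1+\frac{4N}{\pi^2(M-2)}\to1+\frac{4\alpha}{\pi^2}. \qquad ∎
$$
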